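# Nearly parametric prediction of projected Markov dynamics by random walks with amnesia

Claude

*Autonomous unpublished manuscript*

**Summary.** The random walk with amnesia models a discrete sequence through a memory of random length. We study the redundancy, or cumulative excess log-loss, of its Bayesian predictors. The data are $N$ finite-valued observations of a stationary Markov chain whose transition density is bounded above and away from zero, with no restriction on dimension or smoothness. Suppose that the memory may reach length $(\log N)^2$ and that the prior weights do not increase with length. For a reversible conjugate prior in which the walker also carries a sign, the redundancy is at most $N^{O(\log^*N/\log\log N)}=N^{o(1)}$. For hyperparameters that favour short memories, this exponent is sharp up to the factor $\log^*N$. The original, unsigned prior satisfies the same upper bound when the hidden chain is reversible and totally nonnegative, as one-dimensional diffusions are. For short-memory hyperparameters, however, it has polynomial redundancy on every regular finite reversible model with a momentum variable or a negative eigenvalue.

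**Keywords:** Bayesian prediction, hidden Markov model, reinforced random walk, reversibility, total positivity.

## 1. Introduction

A molecular dynamics trajectory is usually summarized by the cells of a partition that it visits. The resulting sequence is reversible, but it is generally not a Markov chain of any order (Noé et al., 2013). Bacallado et al. (2016) proposed to model it by a *random walk with amnesia*, whose state is a suffix of the observations. At each step the walker adds a new letter or forgets the oldest one. They equipped this model with a conjugate prior and found that it predicted a protein simulation better than several context tree methods.

The data in this application come from a chain on a high-dimensional space, while the only latent variable in the model is a length. We ask how fast such a model can learn them.

Two kinds of answer are available for other procedures. If the hidden chain has finitely many states, a mixture over hidden Markov models has redundancy $O(\log N)$; see Han et al. (2024) for sharp results. Alternatively, one can approximate the data by a Markov chain of growing order (Sharan et al., 2018), or average over context trees (Willems et al., 1995; Kontoyiannis et al., 2022). The error of a memory of length $k$ is then typically exponentially small in $k$, while the number of contexts is exponentially large. This leads to redundancy $N^\gamma$ with $\gamma>0$. Random lengths of memory were studied by Kalikow (1990) and Oliveira (2015), in models where a forgotten letter can be consulted again. We know of no earlier redundancy bound for the random walk with amnesia on projected dynamics.

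We show that random forgetting removes the polynomial loss. The length of the memory can carry a hidden state, but it changes by one unit at a time, and this forces its transfer matrices to be totally nonnegative. Our main tool, Lemma 3, approximates products of arbitrary nearly rank-one matrices by products of totally positive ones, with a superexponentially small error.

Reversibility has an unexpected role. The constraint imposed by Bacallado et al. (2016) implies a form of reflection positivity (Fröhlich et al., 1978), which reversible data need not satisfy. We prove that this can cost a power of $N$. Attaching a sign to the walker, by a gluing construction mentioned in Bacallado et al. (2021), removes the cost and preserves both reversibility and conjugacy.

The results are asymptotic and concern exact Bayesian predictions, not their particle approximations.

## 2. Reinforced walks and projected dynamics

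### 2.1. Two conjugate priors

Let $\mathcal X$ be an alphabet with $q\ge2$ letters, let $u^*$ denote the reversal of a word $u$, and fix $2\le n\le\infty$.

The *word graph* has as states the words of length less than $n$, and edges $u\to ua$ and $au\to u$ for $a\in\mathcal X$. The *signed word graph* consists of two copies, $+$ and $-$, glued at the empty word. There, the reversal $\omega^*$ of a state $\omega$ reverses the word and changes the sign. In both graphs the reversal of an edge $e=(\omega,\omega')$ is $e^*=(\omega'^*,\omega^*)\neq e$.

**Definition 1** *Let $b,c>0$. Give each edge the initial weight $c(qb)^{-j}$, where $j$ is the length of its longer endpoint. Starting from the empty word, the walker repeatedly chooses an outgoing edge $e$ with probability proportional to its weight, and adds 1 to the weights of $e$ and $e^*$. The law of the appended letters $Z_1,Z_2,\dots$ is called $Q^R$ for the word graph and $Q^S$ for the signed graph.*

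The law $Q^R$ is that of Bacallado et al. (2016, Definition 2 and equation (12)), with the deterministic transitions suppressed. Values $b>1$ favour short memories.

For finite $n$, both walks are mixtures of irreducible Markov chains with transition probabilities $w(e)/w(\omega)$, where $w(e)=w(e^*)>0$ and $w(\omega)=w(\omega^*)$ (Bacallado et al., 2021, Theorem 1). Thus both priors are supported on reversible dynamics.

### 2.2. Redundancy

**Definition 2** *Let $(\xi_t)$ be a stationary Markov chain on a measurable space $\Xi$, with marginal $\pi$ and transition density $p$ with respect to $\pi$. Given the chain, let the $Z_t$ be independent, with $Z_t=a$ with probability $g_a(\xi_t)$. The law $P$ of $(Z_t)$ belongs to $\mathcal P_\kappa$ if*
$$\kappa^{-1}\le p\le\kappa,\qquad \int g_a\,d\pi\ge\kappa^{-1}\quad(a\in\mathcal X).$$
*It belongs to $\mathcal P^+_\kappa$ if, in addition, $\Xi\subset\mathbb R$ and $p$ is symmetric and totally nonnegative.*

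A matrix or kernel is *totally nonnegative* if all its minors are nonnegative, and *totally positive* if they are positive.

Taking the $g_a$ to be indicators gives projections onto partitions. The classes $\mathcal P_\kappa$ cover smooth elliptic diffusions on compact connected manifolds of any dimension, observed at a fixed lag. They do not cover deterministic flows. The classes $\mathcal P_\kappa^+$ cover smooth nondegenerate reflecting diffusions on a compact interval, and finite irreducible birth and death processes (Karlin and McGregor, 1959).

The *redundancy* of $Q$ is
$$\mathrm{Red}_N(P,Q)=\sum_{x\in\mathcal X^N}P(x)\log\frac{P(x)}{Q(x)} .$$
It is the sum of the Kullback–Leibler risks of the first $N$ one-step predictions. We write $\log^*$ for the iterated logarithm, taken to be at least 1.

**Theorem 1** *Fix $\kappa$, $c$ and $b\ge1/q$. There is a constant $C$, depending only on $q$, such that for all large $N$ and all $(\log N)^2\le n\le\infty$,*
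$$\sup_{P\in\mathcal P_\kappa}\mathrm{Red}_N(P,Q^S)\le N^{C\log^*N/\log\log N}.\tag{1}$$
*If $b>1$ and $\kappa\ge2q$, the supremum is at least $N^{c_0/\log\log N}$ for some $c_0>0$ and all large $N$.*

The average risk per prediction is therefore $N^{-1+o(1)}$.

**Theorem 2** *For $b\ge1/q$ and $n\ge(\log N)^2$, bound (1) also holds for $Q^R$, with the supremum taken over $\mathcal P_\kappa^+$. If moreover $P\in\mathcal P_\kappa^+$ has a finite hidden space, then $\mathrm{Red}_N(P,Q^R)=O\{(\log N)^7\}$.*

Some restriction on the dynamics is necessary in Theorem 2. We call $P$ a *regular finite reversible model* if:

- $\Xi$ is finite with at least two points, the transition matrix $M$ is invertible with positive entries, and every $g_a$ is positive;
- the laws of $(Z_0,Z_1,\dots)$ given the different values of $\xi_0$ are linearly independent;
- there is an involution $\iota$ of $\Xi$ with $g_a\circ\iota=g_a$ and $\pi(\xi)M(\xi,\xi')=\pi(\iota\xi')M(\iota\xi',\iota\xi)$.

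The involution represents the reversal of momenta. The last condition makes $(Z_t)$ reversible.

**Theorem 3** *Let $b>1$, and let $P$ be a regular finite reversible model in which $\iota$ is not the identity or $M$ has a negative eigenvalue. There is $\gamma>0$ such that $\mathrm{Red}_N(P,Q^R)\ge N^\gamma$ for all large $N$, whatever the value of $n$.*

An example is a two-state chain that flips with probability $3/4$ and is observed with error probability $1/4$. The behaviour of $Q^R$ on chains whose kernel is positive definite but not totally nonnegative remains open.

For comparison, we record an elementary bound for context trees.

**Proposition 1** *Let $P$ be any regular finite reversible model. Let $Q$ be a mixture of variable-order Markov chains such that, for some $c'>0$ and all $k$, the trees with no context of length at most $k$ have prior probability at most $\exp(-c'q^k)$. Then $\mathrm{Red}_N(P,Q)\ge N^\gamma$ for some $\gamma>0$ and all large $N$.*

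This includes Context Tree Weighting of any depth.

## 3. Approximation by totally positive matrices

In Sections 3 and 4, $N$ is large, $P\in\mathcal P_\kappa$ and
$$\ell=\lceil64\log N/\log\log N\rceil .$$
Constants $C$ depend only on $q,\kappa,b,c$. Matrix norms are operator norms, and $\mathbf 1$ is a vector of ones.

### 3.1. Markers

The walker has no clock, so the data must be cut into blocks by a local rule. The next lemma is a reflection-symmetric form of the marker lemma of Krieger (1982) and of locally consistent parsing (Mehlhorn et al., 1997).

**Lemma 1** *There are $R$ with $\ell\le R\le C(q)\,\ell\log^*\ell$ and a set of words of length $2R+1$, called markers, which is closed under reversal and satisfies:*

*(a) the centres of two occurrences of markers in a word are at least $2\ell$ apart;*

*(b) if a word contains no marker, then what remains after deleting $2R$ letters at each end has a period less than $16\ell$.*

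Proof. Let $m\in(8\ell,16\ell]$ be a power of two. Given $x\in\mathcal X^{\mathbb Z}$, colour the site $t$ with the word $x_t\cdots x_{t+2m-1}$. Let $G_0$ be the set of sites whose colour has no period less than $m$. Two points of $G_0$ at distance less than $m$ have different colours.

Suppose that $G_j\subset G_0$ is $2^j$-separated, with $2^j<m$. Joining its points at distance less than $2^{j+1}$ gives a union of properly coloured paths. On oriented paths properly coloured with $\chi$ colours, a maximal independent set can be selected by a rule that inspects $O(\log^*\chi)$ neighbours on each side (Cole and Vishkin, 1986). Let $G_{j+1}$ be this set. The final set $G$ is $m$-separated, and every point of $G_0$ is within $2m$ of it. Membership in $G$ depends only on the letters within distance $C(q)\,m\log^*m$.

Let $G'$ be the set produced by the mirror image of this rule. Link points of $G\cup G'$ that are at distance at most $4\ell$. Since $m>8\ell$, each cluster has at most two points. For every cluster, with extremes $t\le t'$, select the sites $t-\ell$ and $t'+\ell$.

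The selected sites are $2\ell$-separated. The rule commutes with shifts and reflections, and has a radius $R\ge3m$ of the stated order. Declare a word of length $2R+1$ to be a marker if its centre is selected. This gives (a).

In a word with no marker, no site at distance at least $2R$ from both ends belongs to $G_0$. Consecutive colours there have periods less than $m$ and overlap in $2m-1$ letters. By the theorem of Fine and Wilf (1965), the overlap has the greatest common divisor of these periods as a period. The minimal periods therefore agree, and (b) follows. ∎

Call a word $y$ *complete* if it begins and ends with a marker. Let $v_0,\dots,v_J$ be its successive marker occurrences. Its $t$th *block* $u_t$ runs from the start of $v_{t-1}$ to the end of $v_t$. For positive quantities depending on $y$, write $X\approx X'$ when
$$|\log(X/X')|\le C(R+JN^{-3}).$$

**Proposition 2** *There are $D\le\ell$ and totally positive $D\times D$ matrices $W(u)$, one for each block $u$, such that for every complete word $y$*
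$$P(y)\approx\mathbf 1^{\mathsf T}W(u_1)\cdots W(u_J)\mathbf 1.\tag{2}$$
*If $P\in\mathcal P_\kappa^+$, they can be chosen with $W(u^*)=W(u)^{\mathsf T}$.*

### 3.2. Reduction to finitely many hidden states

Put $\mu_a=g_a\pi$. For $u=a_1\cdots a_k$, let
$$K_u(\xi,\xi')=\int p(\xi,\zeta_1)p(\zeta_1,\zeta_2)\cdots p(\zeta_k,\xi')\,\mu_{a_1}(d\zeta_1)\cdots\mu_{a_k}(d\zeta_k).$$
For a marker $v$, let $v^-$ and $v^+$ be the words of length $\ell-1$ immediately to the left and right of its centre. For a block $u$, let $u^\circ$ be the word strictly between its two marker centres. Set $d=\lceil(\log N)^{1/8}\rceil$ and $s=d^2$.

**Lemma 2** *For each marker $v$ there are $s$ points $\xi_{v,i}$ and positive masses $\nu_v(i)$, with total mass in $[\kappa^{-1},1]$, such that for every complete word $y$*
$$P(y)\approx\sum_{i_0,\dots,i_J}\ \prod_{t=0}^J\nu_{v_t}(i_t)\prod_{t=1}^JK_{u_t^\circ}(\xi_{v_{t-1},i_{t-1}},\xi_{v_t,i_t}).\tag{3}$$
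*If $p$ is symmetric, the same points and masses can be used for $v$ and $v^*$.*

Proof. We have $K_{v^-}(\xi,\zeta)=\langle p(\xi,\cdot),A\,p(\cdot,\zeta)\rangle$. Here $A$ is a product of $\ell-2$ integral operators between the spaces $L^2(\mu_a)$, each of Hilbert–Schmidt norm at most $\kappa$. For each factor, the product of the $d$ largest singular values is at most $(\kappa^2/d)^{d/2}$. Such products are submultiplicative (Horn, 1950), so
$$\sigma_d(A)\le(\kappa/\sqrt d)^{\ell-2}.$$
Since $K_{v^-}\ge\kappa^{-2\ell}$, truncating $A$ gives a kernel of rank less than $d$ that approximates $K_{v^-}$ everywhere, with relative error at most
$$\kappa^{3\ell}d^{-(\ell-2)/2}\le N^{-4+o(1)}\le N^{-3}.$$
The same holds for $K_{v^+}$.

Let $a$ be the central letter of $v$. As functions of the central variable $\zeta$, the products of the two approximating kernels span, together with the constants, a space of dimension at most $s$. By the theorem of Richter (1957), some positive measure $\nu_v$ with at most $s$ atoms has the same integrals as $\mu_a$ on this space. We split atoms to obtain exactly $s$. For all $\xi,\xi'$, the ratio of the integrals of $K_{v^-}(\xi,\zeta)K_{v^+}(\zeta,\xi')$ against $\nu_v$ and $\mu_a$ is then $1+O(N^{-3})$. If $p$ is symmetric, the same measure has this property for $v^*$.

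Write $P(y)$ as an integral over the hidden states. By Lemma 1(a), we can replace $\mu_a$ by $\nu_v$ at each marker centre in turn, at the cost of a factor $1+O(N^{-3})$ each time. The first and last $R$ letters contribute a factor $e^{O(R)}$. ∎

### 3.3. Enforcing total positivity

Index coordinates from 0, let $e_0$ be the first basis vector, and put $\Pi=e_0e_0^{\mathsf T}$.

**Lemma 3** *Let $r,s\ge2$, $D=1+(s-1)r$, $0<\lambda\le D^{-D^2}/(4D)$ and $\delta=\lambda^{D+1}$. To every $s\times s$ matrix $E$ with $\|E\|\le\delta$ one can assign a totally positive $D\times D$ matrix $W_E$ so that, for any such $E_1,\dots,E_J$,*
$$\left|\log\frac{D^{-1}\mathbf 1^{\mathsf T}W_{E_1}\cdots W_{E_J}\mathbf 1}{e_0^{\mathsf T}(\Pi+E_1)\cdots(\Pi+E_J)e_0}\right|\le J\delta^{(r-1)/4}.$$

We replace each zero eigenvalue of $\Pi$ by $r$ positive ones and cancel their effect by extrapolation. Geometrically spaced nodes play a similar role in the rational approximation of Newman (1964).

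Proof. Let $\Lambda=\mathrm{diag}(1,\lambda,\dots,\lambda^{D-1})$. Partition $\{0,\dots,D-1\}$ into $I_0=\{0\}$ and the sets $I_i=\{i+(s-1)h:0\le h<r\}$, for $1\le i<s$. Define
$$B_{ji}=1(j\in I_i),\qquad A_{ij}=1(j\in I_i)\prod_{j'\in I_i\setminus\{j\}}\frac{\lambda^{j'}}{\lambda^{j'}-\lambda^j}.$$
Let $U$ be the orthogonal matrix obtained by the Gram–Schmidt procedure from the columns $(1^j,\dots,D^j)^{\mathsf T}$, $j=0,\dots,D-1$. In particular $Ue_0=D^{-1/2}\mathbf 1$. Set
$$W_E=U(\Lambda+BEA)U^{\mathsf T}.$$

*Total positivity.* We have $|A_{ij}|\le(1-\lambda)^{-r}\le2$, so $\|BEA\|\le2r\delta\le\lambda^D$. Hence $\Lambda+BEA=\Lambda(I+F)$ with $\|F\|\le\lambda$. Its $k$th exterior power, divided by $\lambda^{k(k-1)/2}$, differs from the projection onto $e_0\wedge\dots\wedge e_{k-1}$ by at most $\lambda+(1+\lambda)^k-1\le3D\lambda$ in norm.

The wedge of the first $k$ columns of $U$ is the normalized wedge of the first $k$ Vandermonde columns. Before normalization its coordinates are positive integers, and its norm is at most $D^{k^2/2}$ by Hadamard's inequality. Every $k\times k$ minor of $W_E$ is therefore at least
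$$\lambda^{k(k-1)/2}(D^{-D^2}-3D\lambda)>0.$$

*Cancellation.* The matrices $G_t=A\Lambda^tB$ are diagonal, with $(G_t)_{00}=1$. For $i\ge1$, partial fractions give
$$\sum_{t\ge0}(G_t)_{ii}z^t=1-\prod_{j\in I_i}\frac{-\lambda^jz}{1-\lambda^jz}.$$
Thus $G_0=I$. The coefficients of the product are largest in modulus for $i=1$, so
$$\sum_{t\ge1}2^t\|G_t-\Pi\|\le\prod_{j\in I_1}4\lambda^j\le\lambda^{(D-1)(r-1)/2}\le\varepsilon:=\delta^{(r-1)/4}.\tag{4}$$

*Propagation of the error.* Let $x_t=e_0^{\mathsf T}(\Lambda+BE_1A)\cdots(\Lambda+BE_tA)B$. Expanding according to the last factor $BE_jA$ used gives $x_t=e_0^{\mathsf T}+\sum_{j\le t}x_{j-1}E_jG_{t-j}$. Consequently
$$x_t=x_{t-1}(\Pi+E_t)+\rho_t,\qquad\rho_t=\sum_{j<t}x_{j-1}E_j(G_{t-j}-\Pi),\qquad\rho_te_0=0.$$
Write $x_t=a_t(e_0^{\mathsf T}+\zeta_t)$ with $\zeta_te_0=0$. The numerator in the lemma is $a_J$, and
$$\frac{a_t}{a_{t-1}}=1+(e_0^{\mathsf T}+\zeta_{t-1})E_te_0,\qquad\zeta_t=\Phi_t(\zeta_{t-1})+\frac{\rho_t}{a_t},$$
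where
$$\Phi_t(\zeta)=\frac{(e_0^{\mathsf T}+\zeta)E_t(I-\Pi)}{1+(e_0^{\mathsf T}+\zeta)E_te_0}.$$
On the unit ball, $\Phi_t$ is bounded by $4\delta$ and has Lipschitz constant at most $1/2$. By induction, using (4), we get $a_t/a_{t-1}\ge1/2$, $\|\rho_t\|/a_t\le4\delta\varepsilon$ and $\|\zeta_t\|\le1$.

The denominator in the lemma is given by the same recursion with $\rho_t=0$. The two sequences $\zeta_t$ therefore differ by at most $8\delta\varepsilon$, and the two values of $\log(a_t/a_{t-1})$ differ by at most $\varepsilon$. Summing over $t$ completes the proof. ∎

Proof of Proposition 2. The cross-ratios of $p$ are at most $\kappa^4$. By the contraction theorem of Birkhoff (1957), the logarithms of the cross-ratios of $K_u$ are at most $4(\log\kappa)\tanh(\log\kappa)^{|u|}$.

Fix $\xi^\circ\in\Xi$, and put $\psi_v=K_{v^+}(\cdot,\xi^\circ)$ and $\varphi_v=K_{v^-}(\xi^\circ,\cdot)$. For a block $u$ from $v$ to $v'$, the word $u^\circ$ begins with $v^+$ and ends with $v'^-$, with at least one letter between them. Hence, for some $\tau(u)>0$ and some $c_1=c_1(\kappa)>0$,
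$$K_{u^\circ}(\xi,\xi')=\tau(u)\psi_v(\xi)\varphi_{v'}(\xi')\{1+\epsilon_u(\xi,\xi')\},\qquad|\epsilon_u|\le\delta:=e^{-c_1\ell}.$$

Rescale $\psi_v$ so that $m_v(i)=\nu_v(i)\varphi_v(\xi_{v,i})\psi_v(\xi_{v,i})$ is a probability vector. The functions $\varphi_v$ and $\psi_v$ remain between $e^{-C\ell}$ and $e^{C\ell}$. For each $v$, choose an orthogonal change of basis that sends the unit vector $\sqrt{m_v}$ to $e_0$. In these bases, the matrix with entries
$$\sqrt{m_v(i)}\,\{1+\epsilon_u(\xi_{v,i},\xi_{v',j})\}\sqrt{m_{v'}(j)}$$
becomes $\Pi+E(u)$, with $\|E(u)\|\le\delta$. By (3),
$$P(y)\approx\tau(u_1)\cdots\tau(u_J)\;e_0^{\mathsf T}\{\Pi+E(u_1)\}\cdots\{\Pi+E(u_J)\}e_0.$$

Take $r=1+\lceil12\log N/(c_1\ell)\rceil=O(\log\log N)$, so that $\delta^{(r-1)/4}\le N^{-3}$. Then $D=(\log N)^{1/4+o(1)}$ and $D^3\log D=o(\ell)$. Lemma 3 therefore applies with $\lambda=\delta^{1/(D+1)}$, and $W(u)=\tau(u)W_{E(u)}$ satisfies (2).

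For $P\in\mathcal P_\kappa^+$, take instead $D=s$, list the points $\xi_{v,i}$ in nondecreasing order, and put
$$T(u)_{ij}=\sqrt{\nu_v(i)}\,K_{u^\circ}(\xi_{v,i},\xi_{v',j})\sqrt{\nu_{v'}(j)}.$$
These matrices are totally nonnegative by the integral form of the Cauchy–Binet formula, and $T(u^*)=T(u)^{\mathsf T}$. The number $\mathbf 1^{\mathsf T}T(u_1)\cdots T(u_J)\mathbf 1$ is the right side of (3) with $\sqrt\nu$ in place of $\nu$ at the two ends. Since $K_u$ varies by a factor of at most $\kappa^2$ in each argument, this changes the sum by a factor between 1 and $Cs$. So (2) holds for $T$.

Finally, we perturb $T(u)$ as in Whitney (1952). Multiplying on both sides by the totally positive matrix $(\eta^{(i-j)^2})$, with $\eta>0$ small, makes all minors of order up to the rank positive. Slightly increasing the top left entry then raises the rank, unless it is already full, and preserves total nonnegativity. Both operations commute with transposition. Alternating them gives totally positive matrices $W(u)=W(u^*)^{\mathsf T}$ whose entries are within a factor $1+N^{-3}$ of those of $T(u)$. ∎

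## 4. Upper bounds on the redundancy

### 4.1. Storing a hidden state in the length of memory

We use the standard planar network of a totally positive matrix; see Fomin and Zelevinsky (2000).

**Lemma 4** *Let $W$ be a totally positive $D\times D$ matrix. Consider the grid $\{0,\dots,D-1\}^2$ with steps $(j,k)\to(j,k+1)$ and $(j,k)\to(j-1,k)$. There are positive vertex weights $z_{jk}(W)=z_{kj}(W^{\mathsf T})$ such that $W_{jk}$ is the total weight of the paths from $(j,0)$ to $(0,k)$.*

Proof. Let $\Delta_{jk}$ be the largest minor with consecutive rows ending at $j$ and consecutive columns ending at $k$. Set $\Delta_{jk}=1$ if $j$ or $k$ is negative. Put
$$z_{jk}=\frac{\Delta_{jk}\Delta_{j-1,k-1}}{\Delta_{j-1,k}\Delta_{j,k-1}}.$$
By the lemma of Lindström (1973), the corresponding minor of the path matrix is the total weight of the families of disjoint paths joining its sources to its sinks. There is exactly one such family, and it covers $[0,j]\times[0,k]$, so its weight is $\Delta_{jk}$. These nonzero minors determine the entries of a matrix recursively. ∎

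The *margins* $(j,k)$ of a word are the numbers of letters before its first marker and after its last. We allow the following states and moves.

(i) A word with exactly one marker and $\min(j,k)<D$ has weight $z=1$. It may append a letter if $j\le k$, and forget a letter if $j>k$. It is a *valley* if $j=k$.

(ii) A word with exactly two markers, delimiting a block $u$, and with $j,k<D$, has weight $z=z_{jk}\{W(u)\}$. It may forget a letter, and it may append one if $k<D-1$.

These rules depend only on the word in memory. From a valley with margins $(j,j)$, the walker appends letters until a second marker is completed. It then crosses the grid from $(j,0)$ to some $(0,k)$, and forgets letters until it reaches the valley with margins $(k,k)$ around the second marker. No other marker intervenes, because $D\le\ell$.

Let $z(\Gamma)$ be the product of the weights along a path $\Gamma$, omitting its first state. Fix a complete word $y$ and $D$ letters on each side of it. By Lemma 4 and (2),
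$$\sum_\Gamma z(\Gamma)=\mathbf 1^{\mathsf T}W(u_1)\cdots W(u_J)\mathbf 1\approx P(y),\tag{5}$$
where the sum is over allowed paths from a valley at $v_0$ to a valley at $v_J$.

Let $\mathcal G$ be the union of all allowed paths between valleys. In the setting of Theorem 2, $\mathcal G$ is closed under reversal and $z(\omega^*)=z(\omega)$. In the setting of Theorem 1, we place $\mathcal G$ in the $+$ copy, adjoin its reversal in the $-$ copy, and define $z(\omega^*)=z(\omega)$.

We next normalize the weights. A path of $2t$ steps between valleys covers a complete word of length $2R+1+t$. By (5), the total weight of such paths that start, or that end, at a given valley is at most $q^De^{C(R+tN^{-3})}$. Define
$$h(\omega)=\sum_\Gamma e^{-|\Gamma|/N}z(\Gamma),$$
summing over the paths in $\mathcal G$ from $\omega$ to a valley, including the trivial path if $\omega$ is a valley. Then $1\le h\le Ne^{CR}$ at valleys, and $h$ is finite and positive on $\mathcal G$.

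On the edges of $\mathcal G$, put $\rho(\omega,\omega')=e^{-1/N}z(\omega')h(\omega')/h(\omega)$. This matrix is substochastic. For a path $\Gamma$ of at most $2N$ steps between valleys, the products of $\rho$ along $\Gamma$ and along its reversal $\Gamma^*$ satisfy
$$\min\{\rho(\Gamma),\rho(\Gamma^*)\}\ge N^{-1}e^{-CR}z(\Gamma).\tag{6}$$

### 4.2. The cost of reinforcement

**Lemma 5** *Suppose that either reinforced walk is at the start of a path $\Gamma$ with $T\ge2$ steps and at most $V$ distinct states. Suppose that every edge of $\Gamma$ has current weight at least $\alpha\in(0,1]$, and that every state of $\Gamma$ has total outgoing weight at most an integer $A\ge1$. For any substochastic matrix $\rho$, the probability of following $\Gamma$ is at least*
$$\{\rho(\Gamma)\rho(\Gamma^*)\}^{1/2}\exp[-CV\{A\log T+\log(1/\alpha)\}].$$

Proof. A pair $\{e,e^*\}$ that is used $m\ge1$ times contributes at least $\alpha(m-1)!\ge(\alpha/T)m^m\exp(-m)$ to the numerator of the probability.

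The outgoing weight of $\omega$ increases with each departure from $\omega$ and each arrival at $\omega^*$. At the $i$th departure from $\{\omega,\omega^*\}$, it is therefore at most $A+i$ if $\omega\ne\omega^*$, and at most $2(A+i)$ otherwise. Moreover,
$$\prod_{i\le m}(A+i)\le3T(T+1)^Am^m\exp(-m).$$
The factors $\exp(-m)$ cancel between numerator and denominator.

Let $N_e$ count the uses of $e$ and $e^*$. Let $M_\omega$ be the number of departures from $\omega$ plus the number from $\omega^*$. Up to the stated error, the log-probability is at least
$$\tfrac12\sum_eN_e\log N_e-\tfrac12\sum_\omega M_\omega\log M_\omega.$$
The sum $N_\omega$ of $N_e$ over the edges leaving $\omega$ equals $M_\omega$, except at no more than two states, where they differ by one. At a further cost $O(\log T)$, the last display becomes
$$\tfrac12\sum_\omega\sum_{e\text{ leaving }\omega}N_e\log(N_e/N_\omega)\ge\tfrac12\sum_eN_e\log\rho(e),$$
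by Gibbs' inequality. ∎

Proof of the upper bounds in Theorems 1 and 2. Let $Q$ be the relevant law and $L=\lceil(\log N)^{3/2}\rceil$. Call $x\in\mathcal X^N$ *typical* if none of its factors of length $L$ has a period less than $16\ell$. Under $P$, every letter has conditional probability at least $\kappa^{-2}$ given the past. The atypical words thus have probability at most
$$16\ell N(1-\kappa^{-2})^{L-16\ell}\le N^{-2}.$$
For every $x$, the path that alternately appends and forgets shows that $-\log Q(x)\le CN\log N$. So the atypical words contribute at most $o(1)$ to the redundancy.

Let $x$ be typical, and let $y$ be its longest complete factor that leaves at least $D$ letters on each side. By Lemma 1(b), the marker-free factors of $x$ are shorter than $L+4R$. Also, there are at most $16\ell q^{4R+16\ell+2}$ blocks of any given length. Each state on a path in (5) has length at most $2L$, and is a factor of a block extended by $D$ letters on each side. The number of such states is therefore
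$$V\le L^3q^{C(q)R}.$$

Extend each path $\Gamma$ in (5) to a path that starts at the empty word and produces $x$. To do so, first append and then forget letters so as to reach the initial valley, and append the remaining letters of $x$ after the final valley. Distinct paths $\Gamma$ give disjoint events. There are $O(L)$ additional steps, each of conditional probability at least $e^{-CL}$. They are permitted because $n>2L+1$.

Since $qb\ge1$, Lemma 5 applies to $\Gamma$ with $A=O(L)$ and $\log(1/\alpha)=O(L)$. Together with (6) and (5), it gives
$$Q(x)\ge e^{-CVL\log N}\sum_\Gamma z(\Gamma)\ge e^{-C'VL\log N}P(y)\ge e^{-C'VL\log N}P(x),$$
where we take $V=L^3q^{C(q)R}$. As $R\le C(q)\,\ell\log^*\ell$, this proves (1) in both settings.

If $P\in\mathcal P^+_\kappa$ and $\Xi$ is finite, Lemma 2 holds with $\nu_v=\mu_a$ and $s=|\Xi|$. We may then take $\ell=\max(|\Xi|,3)$. Now $R$ is constant and the bound is $O(L^4\log N)=O\{(\log N)^7\}$. ∎

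**Remark 1** *The paths used for typical data never return to the empty word, so their sign never changes. Bound (1) therefore also holds for the unsigned walk in which only the traversed edge is reinforced. This is the ordinary random walk with amnesia with independent Dirichlet priors.*

## 5. Lower bounds on the redundancy

For a word $v$ and an integer $m$, let $H_v$ be the matrix with entries $P(y'^*vy)$, indexed by $y',y\in\mathcal X^m$. Let $\hat H_v$ be the corresponding matrix of empirical frequencies in $Z_1,\dots,Z_N$.

**Lemma 6** *Let $b>1$, $P\in\mathcal P_\kappa$ and $q^{k+m}\le N^{1/20}$. Let $o$ be a letter or the empty word. For $Q=Q^S$, let $\mathcal C$ be the set of matrices of rank at most $2k$. For $Q=Q^R$, let it be the set of positive semidefinite matrices. Suppose that $H_v$ is at distance at least $N^{-1/5}$ from $\mathcal C$ for every palindrome $v=u^*ou$ with $|u|=k$. Then, for large $N$ and some $c_2=c_2(b)>0$,*
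$$\mathrm{Red}_N(P,Q)\ge c_2q^k-C\log N.$$

Proof. Let $\mathcal A$ be the event that every word of length at most $2k+2m+1$ has empirical frequency within $N^{-1/3}$ of its probability. Since $p\ge\kappa^{-1}$, each frequency has variance $O(N^{-1}\log N)$ under $P$. Chebyshev's inequality gives $P(\mathcal A)\ge1/2$. Hence
$$\mathrm{Red}_N(P,Q)\ge-\tfrac12\log Q(\mathcal A)-\log2.\tag{7}$$
The event $\mathcal A$ depends only on the first $2N$ steps of the walk $(\omega_t)$, so we may assume that $n$ is finite.

*Few states are visited.* Call a time $t$ *fresh* if neither $\omega_t$ nor $\omega_t^*$ was visited before. Let $F_t$ count the fresh times up to $t$. Put $e^\theta=(1+b)/(2\sqrt b)>1$. Let $Y_t=e^{\theta F_t}b^{|\omega_t|/2}$ at fresh times, and $Y_t=e^{\theta F_t}$ otherwise. A reinforced edge never leads to a fresh time.

At a fresh time $t>0$, the ratio $Y_{t+1}/Y_t$ is at most $e^\theta b^{1/2}$ after appending, at most $e^\theta b^{-1/2}\le1$ after forgetting, and at most 1 along a reinforced edge. The total initial weights for appending and forgetting are in the ratio $1:b$, unless appending is forbidden. By the choice of $\theta$, the expected ratio is at most 1.

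At a time with $i\ge1$ earlier visits to $\{\omega_t,\omega_t^*\}$, the outgoing weight is at least $i$. The expected ratio is then at most $1+Cq^{-j}b^{-j/2}/i$, where $j=|\omega_t|$. The product of these bounds over all states and all $i\le2N$ is at most $N^C$. It follows that the expectation of $e^{\theta F_{2N}}$ is at most $N^C$.

Thus $F_{2N}<q^k/2$, except with probability $N^C\exp(-\theta q^k/2)$. In that case fewer than $q^k$ states are visited. Some $v=u^*ou$ is then not the central factor of any visited word.

*The empirical matrix is close to $\mathcal C$.* After $t$ steps the memory is $Z_{l+1}\cdots Z_r$, with $l+r=t$. So the memory is concentric with any given occurrence of $v$ at exactly one time. For the word $v$ just found, the memory at that time is a proper central factor of $v$. At most $2k$ states $\omega$ carry such a factor.

Condition on the Markov chain in the mixture, and consider any of the $q^k$ palindromes $v$ and any such state $\omega$. Write $v=\sigma^*\omega\sigma$. At each visit to $\omega$, consider the event that the next letters appended spell $\sigma y$ and that the letters last forgotten, read backwards, spell $\sigma y'$.

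The excursions from $\omega$ are independent and identically distributed, and each of them appends and forgets at least one letter. After the first $k+m$ visits, the indicators of these events therefore form a stationary $2(k+m)$-dependent sequence, whose mean has the form $\beta'_\omega(y')\beta_\omega(y)$. Apply Hoeffding's inequality, with a union bound over $v,\omega,y,y'$ and the number of visits. Except with probability $\exp(-N^{1/4})$, the word $v$ found above satisfies
$$\hat H_v(y',y)=\sum_\omega\frac{N_\omega}{N}\beta'_\omega(y')\beta_\omega(y)+O(kN^{-1/3}),\tag{8}$$
where $N_\omega$ now counts the visits to $\omega$ up to time $2N$.

The sum in (8) has rank at most $2k$. For $Q^R$ we have $\omega=\omega^*$, and $w(e)=w(e^*)$ makes the law of an excursion invariant under reversal. Then $\beta'_\omega=\beta_\omega$, and the sum is positive semidefinite. In either case, (8) and $\mathcal A$ together would put $H_v$ within $O(q^mkN^{-1/3})=o(N^{-1/5})$ of $\mathcal C$. Therefore
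$$Q(\mathcal A)\le N^C\exp(-\theta q^k/2)+\exp(-N^{1/4}),$$
and (7) completes the proof. ∎

For a finite hidden space, put $\Delta=\mathrm{diag}(\pi)$ and $\Theta_a=\mathrm{diag}(g_a)$. Let $F$ be the matrix with entries $\mathrm{pr}(Z_0\cdots Z_{m-1}=y\mid\xi_0=\xi)$. Define $F'$ in the same way, with time running backwards. For $v=a_1\cdots a_j$,
$$H_v=F'^{\mathsf T}X_vF,\qquad X_v=\Delta M\Theta_{a_1}M\cdots\Theta_{a_j}M.\tag{9}$$

Proof of Theorem 3. Fix $m$ such that $F$ has full row rank, and let $\mathsf J$ be the permutation matrix of $\iota$. Detailed balance gives $F'=\mathsf JF$ and $\mathsf J\Delta M=M^{\mathsf T}\mathsf J\Delta$, and $\mathsf J$ commutes with $\Delta$ and each $\Theta_a$. For $v=u^*ou$ with $u=a_1\cdots a_k$, it follows that
$$H_v=(T_uF)^{\mathsf T}B_o(T_uF),\qquad T_u=\Theta_{a_1}M\cdots\Theta_{a_k}M.$$
Here $B_o=\mathsf J\Delta M$ if $o$ is empty, and $B_o=M^{\mathsf T}\mathsf J\Delta\Theta_oM$ if $o$ is a letter.

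If $\iota$ is not the identity, take $o$ to be a letter. Then $\mathsf J\Delta\Theta_o$ has an antidiagonal $2\times2$ block, so $B_o$ has a negative eigenvalue. Otherwise take $o$ empty. Then $B_o=\Delta M$ has a negative eigenvalue because $M$ does.

Since $T_uF$ has a right inverse of norm at most $e^{Ck}$, the symmetric matrix $H_v$ has an eigenvalue below $-e^{-C'k}$, with constants depending on $P$. Lemma 6 applies with $k=\lfloor c_3\log N\rfloor$ for a small $c_3>0$. ∎

Proof of the lower bound in Theorem 1. Let $S=m=2k+1$ and $\Xi=\mathbb Z/S\mathbb Z$. The hidden chain moves from $\xi$ to $\xi+1$ with probability $1/S$, and otherwise jumps to a uniform state. Emissions are uniform, except that in state 0 two fixed letters $a$ and $a'$ have probabilities $3/(2q)$ and $1/(2q)$. This law belongs to $\mathcal P_{2q}$.

For $j<S$, the function $\xi\mapsto\mathrm{pr}(Z_j=a\mid\xi_0=\xi)$ equals a constant plus $(2q)^{-1}S^{-j}1(\xi=-j)$. It is a sum of columns of $F$, as is the constant function 1. So $F$ has a right inverse of norm $e^{O(k\log k)}$, and the same is true of $F'$.

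Moreover $\|M^{-1}\|=S$ and $\|\Theta_a^{-1}\|\le2q$. By (9), the $S$th singular value of $H_v$ is at least $e^{-Ck\log k}$ for every $v$ of length $2k$. Since $S>2k$, Lemma 6 applies with $o$ empty and $k=\lfloor c_4\log N/\log\log N\rfloor$, for a small $c_4>0$. ∎

Proof of Proposition 1. Fix $m$ such that $F'=\mathsf JF$ has full row rank. The emission matrix $(g_a(\xi))$ has rank at least two, since otherwise the laws given $\xi_0$ would coincide. As in (9), the matrix $\{P(y^*va)\}_{y,a}$ has second singular value at least $e^{-Ck}$ for every $v$ of length $k$. This exceeds $N^{-1/5}$ for $k=\lfloor c_5\log N\rfloor$ with $c_5>0$ small.

If a chain has a context of length at most $k$, choose $v$ ending with that context. The letter following $v$ then has a fixed conditional law. By Azuma's inequality, the empirical version of the matrix is within $O(N^{-1/3})$ of a matrix of rank at most one, except with probability $\exp(-N^{1/4})$. Hence $Q(\mathcal A)\le\exp(-c'q^k)+\exp(-N^{1/4})$, and (7) applies. ∎
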